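\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ts}{\mathsf T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A sharp Wasserstein-Cram\'er-Rao bound at finite noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much an estimator must move when Gaussian noise of variance $t$ is added to each of $n$ observations. The Wasserstein-Cram\'er-Rao inequality of Li and Zhao answers this question for infinitesimal noise. We prove an inequality for every $n$ and every $t>0$, with no smoothness assumption on the estimator, whose limit as $t\to0$ is theirs. We then find the optimal asymptotic constant at every rate $t=t_n\to0$ and construct estimators attaining it. For $1/n\lesssim t\lesssim1/\sqrt n$, the inverse Wasserstein information matrix must be increased by a rank-one term along the natural gradient of the entropy. For $t\gg1/\sqrt n$ this term disappears again. Gaussian, curved Gaussian and logistic families serve as examples.
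\end{abstract}
\maketitle

\section{Introduction}
An information matrix limits the stability of estimators. The Fisher information matrix $G_F$ does so for resampling of the data. Li and Zhao \cite{LZ} showed that the Wasserstein information matrix $G_W$ plays the same role for the Wasserstein covariance $\Cov^W_\theta[T]_{ij}=\E_\theta[\nabla_xT_i\cdot\nabla_xT_j]$. For an unbiased estimator based on $n$ observations, their inequality reads
\begin{equation}\label{WCR}
n\,\Cov^W_\theta[T]\succeq G_W(\theta)^{-1}.
\end{equation}

The statistical meaning of \eqref{WCR} comes from additive noise \cite{AM,GJS}. Let $X=(X_1,\dots,X_n)$ be the sample and $Y=X+\sqrt t\,Z$, with $Z$ an independent standard Gaussian vector. For regular $T$, the Wasserstein covariance is the limit as $t\to0$ of
\begin{equation}\label{covt}
\Cov^t_\theta[T]=\frac1t\,\E_\theta\big[(T(Y)-T(X))(T(Y)-T(X))^\ts\big].
\end{equation}
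This limit is taken at fixed $n$, while efficiency is a statement about large $n$. So one has to ask: \emph{What replaces \eqref{WCR} at a positive noise level? For which noise levels is $G_W^{-1}$ the right constant, and what is the right constant for the others?}

This paper answers these questions for regular models. Theorem \ref{main} bounds \eqref{covt} from below for all $n$ and $t$, and has \eqref{WCR} as a limiting case. Theorem \ref{sharp} shows that, as $n\to\infty$ and $t=t_n\to0$, the optimal value of $n\,\Cov^t_\theta$ among asymptotically unbiased estimators is
\begin{equation}\label{V}
V=G_W^{-1}+K\,\beta\beta^\ts,\qquad \beta=-\tfrac12G_W^{-1}\nabla H .
\end{equation}
Here $H(\theta)=\int p_\theta\log p_\theta$ is the entropy, and the scalar $K$ is given in Table \ref{tab}. It involves
\[
J=I-\nabla H^\ts G_W^{-1}\nabla H,\qquad I=\E_\theta|\nabla_x\log p_\theta|^2 .
\]
Thus $J$ is the gap between the Fisher information functional and its version inside the model, which \cite{LZ} used for log-Sobolev inequalities.

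\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Noise variance & $K$ & $V\,G_W$ for $N(\theta,\theta^2)$\\ \hline
$t\ll1/n$ & $0$ & $1$\\ \hline
$nt\to c\in(0,\infty)$ & $4c/(4+cJ)$ & $1+c/(c+8\theta^2)$\\ \hline
$1/n\ll t\ll1/\sqrt n$ & $4/J$ & $2$\\ \hline
$\sqrt n\,t\to a\in(0,\infty)$ & $K_a$, Definition \ref{Ka} & $1+\lambda\big(a/(\sqrt6\,\theta^2)\big)$\\ \hline
$1/\sqrt n\ll t\ll1$ & $0$ & $1$\\ \hline
\end{tabular}
\medskip
\caption{The optimal correction to \eqref{WCR}. The last three rows assume $J>0$. The function $\lambda$ is defined in \eqref{lambda}.}\label{tab}
\end{table}

The two transitions have a simple origin. Noise makes a sample mean fluctuate by $\sqrt{t/n}$. It also moves the law of the data along the heat flow, which shifts the mean by order $t$. From $t\asymp1/n$ on, an estimator must suppress this shift, and doing so has a cost. From $t\asymp1/\sqrt n$ on, the shift is at least as large as the sampling error, and a periodic correction can remove it more cheaply.

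Several works have developed \eqref{WCR}. Amari and Matsuda \cite{AM} relate it to robustness against noise, and Nishimori and Matsuda \cite{NM} study its attainment. The closest work is that of Garc\'ia Trillos, Jaffe and Sen \cite{GJS}. They introduce \eqref{covt} under the name $\varepsilon$-sensitivity, with $t=\varepsilon^2$, and build a theory of lower bounds, exact efficiency and asymptotic efficiency for its limit $\varepsilon\to0$. Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS} find the optimal tradeoff between that limit and the variance. In comparison, we keep the noise positive, and the term $K\beta\beta^\ts$ is invisible in the infinitesimal theory. The order-$t$ bias caused by measurement error is classical \cite{St,Ch}, and its removal by corrected moments is developed in \cite{EZ}. Our estimator for the third row of Table \ref{tab} is of that type. Klartag and Ordentlich \cite{KO} use Poincar\'e inequalities to bound information loss under the heat flow, which is related to Proposition \ref{smooth} below. To our knowledge, Theorems \ref{main} and \ref{sharp} are new.

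Section \ref{sec2} defines the information matrix at finite noise. Section \ref{sec3} proves the finite-sample inequality. Section \ref{sec4} treats efficiency and examples, with the longer proofs placed in the appendix.

\section{Information matrix and score functions at finite noise}\label{sec2}
In this section we fix the class of models and introduce a score function for the heat flow.

\subsection{Setting}
Let $p_\theta$ be probability densities on $\R^k$, with $\theta$ in an open set $\Theta\subset\R^d$. We write
\[
\la f,g\ra=\E_\theta[fg],\qquad \cE(f,g)=\E_\theta[\nabla_xf\cdot\nabla_xg],\qquad \|f\|^2=\la f,f\ra,\qquad\cE(f)=\cE(f,f).
\]
The same symbols are used for $p_\theta^{\otimes n}$, and entrywise for vectors. The space $H^1$ consists of weakly differentiable $f$ with $\|f\|^2+\cE(f)<\infty$. The heat semigroup is $P_tf(x)=\E f(x+\sqrt tZ)$. The Fisher score $\ell$ and the \emph{heat scores} $e_t,e$ are
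\[
\ell=\nabla_\theta\log p_\theta,\qquad e_t=\frac{P_tp_\theta-p_\theta}{t\,p_\theta},\qquad e=\frac{\Delta_xp_\theta}{2p_\theta}.
\]
The entropy gradient is understood as $\nabla H=\la\ell,\log p_\theta\ra$. We assume the following.
\begin{itemize}
\item[(A1)] The function $p_\theta(x)$ is positive and smooth. The map $\theta\mapsto\sqrt{p_\theta}\in L^2(dx)$ is injective and $C^2$, and $G_F=\la\ell,\ell^\ts\ra$ is invertible.
\item[(A2)] The Poincar\'e inequality $\Var_\theta f\le C_P\,\cE(f)$ holds on $H^1$, with $C_P$ locally bounded in $\theta$.
\item[(A3)] For each $\theta$, $\|e_t-e\|\to0$ as $t\to0$, and $\log p_\theta,\ell_j,e\in H^1$. On each compact subset of $\Theta$, $\|e_t\|$ is bounded uniformly for small $t$. The functions $G_W$, $\nabla H$ and $I$ are continuous in $\theta$.
\end{itemize}
Cutoff and mollification show that $C_c^\infty$ is dense in $H^1$. It is therefore also dense in any affine subspace given by finitely many continuous linear constraints. The Poincar\'e inequality passes to $p_\theta^{\otimes n}$ with the same constant \cite[Section 4.3]{BGL}.

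\subsection{Information matrix}
For centered $w\in L^2(p_\theta)$, (A2) and the Riesz theorem give a unique centered $A^{-1}w\in H^1$ with
\[
\cE(A^{-1}w,f)=\la w,f\ra\qquad\text{for all }f\in H^1 .
\]
Put $\la w,w'\ra_{-1}=\la w,A^{-1}w'\ra$, so that $\|w\|_{-1}^2\le C_P\|w\|^2$. The Wasserstein score of \cite{LZ} is $\Phi=A^{-1}\ell$, and $G_W=\la\ell,\ell^\ts\ra_{-1}$.

\begin{proposition}[Heat score identities]\label{ident}
We have $\la\ell,e\ra_{-1}=-\frac12\nabla H=G_W\beta$ and $\|e\|_{-1}^2=I/4$. The function $\rho=A^{-1}(e-\beta\cdot\ell)$ satisfies
\[
\la\rho,\ell\ra=0,\qquad\la\rho,e\ra=\cE(\rho)=J/4 .
\]
In particular $J\ge0$, with equality exactly when $e\in\mathrm{span}(\ell_1,\dots,\ell_d)$.
\end{proposition}
\begin{proof}
Integration by parts gives $\la e,f\ra=-\frac12\cE(\log p_\theta,f)$ on $C_c^\infty$, hence on $H^1$. So $A^{-1}e=-\frac12\log p_\theta$ up to a constant, which proves the first two identities. They show that $\beta\cdot\ell$ is the projection of $e$ onto the Fisher scores in $\la\cdot,\cdot\ra_{-1}$. The residual has squared norm $I/4-\beta^\ts G_W\beta=J/4$.
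\end{proof}

\begin{definition}[Information matrix at finite noise]
Let $\la\cdot,\cdot\ra_t=\la\cdot,\cdot\ra_{-1}+t\la\cdot,\cdot\ra$ and $\chi=t^2\|e_t\|^2$. Set
\[
G_{n,t}=G_W+tG_F-\frac{\la\ell,e_t\ra_t\la\ell,e_t\ra_t^\ts}{\|e_t\|_t^2+\kappa},\qquad
\kappa=\frac1{nt}+(C_P+t)\frac{(1+\chi)^n-1-n\chi}{nt^2}.
\]
If $\chi=\infty$, set $G_{n,t}=G_W+tG_F$.
\end{definition}
For $\chi<\infty$ and $z\in\R^d$, we have
\begin{equation}\label{varG}
z^\ts G_{n,t}z=\min_{s\in\R}\big\{\|z\cdot\ell-se_t\|_t^2+\kappa s^2\big\}.
\end{equation}
Hence $0\prec G_{n,t}\preceq G_W+tG_F\preceq(C_P+t)G_F$ in all cases.

\section{Estimation at finite noise}\label{sec3}
In this section we prove the finite-sample inequality. A \emph{statistic} is a Borel map $T\colon\R^{kn}\to\R^m$ such that $\E_\theta|T|^2$ is locally bounded in $\theta$. Write $w^{(n)}(x)=\sum_iw(x_i)$. Under (A1), the mean of a statistic is $C^1$ in $\theta$, and
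\[
D:=\nabla_\theta\E_\theta[T^\ts]=\la\ell^{(n)},T^\ts\ra\in\R^{d\times m};
\]
see \cite[Section I.7]{IH}. For scalar $T$ we denote \eqref{covt} by $\Var^t_\theta[T]$.

\begin{theorem}[Wasserstein-Cram\'er-Rao inequality at finite noise]\label{main}
Assume (A1) and (A2). For all $n\ge1$, $t>0$ and every statistic $T$ with finite $\Cov_\theta^t[T]$,
\[
n\,\Cov^t_\theta[T]\succeq D^\ts G_{n,t}(\theta)^{-1}D .
\]
\end{theorem}

The first step is the Gaussian variance lower bound of Cacoullos \cite{Ca}, also known as the reverse local Poincar\'e inequality \cite{BGL}.

\begin{proposition}[Smoothing property]\label{smooth}
If $T$ is a scalar statistic with $\Var^t_\theta[T]<\infty$, then $U=P_tT\in H^1$ and
\[
\Var^t_\theta[T]\ge\cE(U)+\frac1t\|U-T\|^2 .
\]
\end{proposition}
\begin{proof}
Since $\E_\theta T(Y)^2<\infty$, the function $P_t|T|$ is finite almost everywhere. Up to a Gaussian factor it is a Laplace transform, whose domain is convex, so it is finite everywhere. Thus $U$ is smooth and $\sqrt t\,\nabla U(x)=\E[Z\,T(x+\sqrt tZ)]$. Bessel's inequality for the orthonormal system formed by $1$ and the coordinates of $Z$ gives
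\[
\E\big(T(x+\sqrt tZ)-T(x)\big)^2\ge(U(x)-T(x))^2+t|\nabla U(x)|^2 .
\]
Integrate against $p_\theta^{\otimes n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By considering $v\cdot T$, we may take $T$ scalar. Let $B=\E_\theta(U-T)$. Proposition \ref{smooth} says that
\begin{equation}\label{three}
\Var_\theta^t[T]\ge\cE(U)+\tfrac1t\Var_\theta(U-T)+\tfrac1tB^2 .
\end{equation}
Suppose $\chi<\infty$. The density of $Y$ with respect to the law of $X$ is
\[
\Lambda=\prod_i\big(1+te_t(x_i)\big)=1+te_t^{(n)}+R,\qquad\|R\|^2=(1+\chi)^n-1-n\chi ,
\]
and $B=\la T,\Lambda-1\ra$. The remainder $R$ is centered and orthogonal to every $w^{(n)}$. By Fubini's theorem, $A^{-1}(w^{(n)})=(A^{-1}w)^{(n)}$ for centered $w$. So $R$ is orthogonal to these functions in $\la\cdot,\cdot\ra_t$ as well.

For $z\in\R^d$ and $s\in\R$, put
\[
W=(z\cdot\ell)^{(n)}-\frac st(\Lambda-1)=(z\cdot\ell-se_t)^{(n)}-\frac stR .
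\]
Then
\[
z\cdot D=\la T,W\ra+\frac stB=\cE(U,A^{-1}W)-\Cov_\theta(U-T,W)+\frac stB .
\]
The Cauchy-Schwarz inequality, \eqref{three} and $\|R\|_t^2\le(C_P+t)\|R\|^2$ give
\[
(z\cdot D)^2\le\Var^t_\theta[T]\Big(\|W\|_t^2+\frac{s^2}t\Big)\le n\Var^t_\theta[T]\big(\|z\cdot\ell-se_t\|_t^2+\kappa s^2\big).
\]
Minimize over $s$ using \eqref{varG}, and take $z=G_{n,t}^{-1}D$. If $\chi=\infty$, use the same argument with $W=(z\cdot\ell)^{(n)}$ and $s=0$.
\end{proof}

\begin{remark}
Assume also (A3), fix $n$, and let $t\to0$. Then $\kappa\to\infty$ and $G_{n,t}\to G_W$. For $T\in C_c^\infty$ we have $\Cov_\theta^t[T]\to\Cov_\theta^W[T]$. By density, $n\,\Cov_\theta^W[T]\succeq D^\ts G_W^{-1}D$ for every statistic in $H^1$, which is the inequality of \cite{LZ}.
\end{remark}

\section{Asymptotic efficiency at finite noise}\label{sec4}
In this section we assume (A1)--(A3) and let $t=t_n\to0$, with
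\[
nt_n\to c\in[0,\infty],\qquad\sqrt n\,t_n\to a\in[0,\infty].
\]
Every positive sequence tending to zero has a subsequence of this kind. When $c=\infty$ we also assume $J>0$ on $\Theta$, which means that the heat flow is nowhere tangent to the model.

\subsection{The optimal constant}
For a vector of functions $\phi$, let $\xi(\phi)$ denote a centered Gaussian vector with covariance $\Cov_\theta(\phi)$.

\begin{definition}[Critical constant]\label{Ka}
A pair $(\phi,g)$ is \emph{admissible} at $\theta$ if, for some $N\ge0$,
\begin{itemize}
\item $\phi=(\phi_0,\dots,\phi_N)$ has entries in $H^1$, with $\la\phi_j,\ell\ra=0$ and $\la\phi_j,e\ra=\delta_{0j}$;
\item $g(u_0,\dots,u_N)$ is smooth, bounded with bounded derivatives, and $1$-periodic in $u_0$.
\end{itemize}
For $0<a<\infty$, define
\begin{equation}\label{cell}
K_a(\theta)=\inf_{(\phi,g)}\E\,\cE(h),\qquad h=\phi_0+\nabla g\big(\xi(\phi)/a\big)\cdot\phi ,
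\end{equation}
where the expectation is over $\xi(\phi)$.
\end{definition}
The cost in \eqref{cell} is continuous in $\phi\in H^1$, so we may restrict to $\phi_j\in C_c^\infty$. Such a pair can be kept admissible at nearby parameters by adding combinations of fixed test functions, with coefficients continuous in $\theta$. This is possible because $\ell_1,\dots,\ell_d,e$ are linearly independent. Hence $K_a$ is upper semicontinuous.

Define $V$ by \eqref{V}, with
\[
K=\frac4{J+4/c}\quad(a=0),\qquad K=K_a\quad(0<a<\infty),\qquad K=0\quad(a=\infty),
\]
where $4/0=\infty$ and $4/\infty=0$. The function $V$ is measurable and locally bounded. We call statistics $T_n$ \emph{asymptotically unbiased} if $\E_\theta T_n\to\theta$ in $L^1_{\rm loc}(\Theta)$.

\begin{theorem}[Sharp bound at every vanishing noise level]\label{sharp}
\leavevmode
\begin{itemize}
\item[(i)] For every asymptotically unbiased sequence $T_n$, every $v\in\R^d$ and every open $O\Subset\Theta$,
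\[
\liminf_{n\to\infty}\int_On\,v^\ts\Cov_\theta^{t_n}[T_n]\,v\,d\theta\ \ge\ \int_Ov^\ts V(\theta)v\,d\theta .
\]
\item[(ii)] There are bounded Lipschitz statistics $T_n$ such that $\E_\theta|T_n-\theta|^2\to0$ locally uniformly and $n\,\Cov_\theta^{t_n}[T_n]\to V(\theta)$ in $L^1_{\rm loc}(\Theta)$.
\end{itemize}
\end{theorem}
Integration over $\theta$ is the usual way to discount superefficiency, which also occurs for the Wasserstein covariance \cite{GJS}. The estimators in (ii) may depend on $t_n$. We prove (i) here for $a\in\{0,\infty\}$. The remaining case is in section \ref{appA}, and (ii) is in section \ref{appB}.

\begin{proof}[Proof of Theorem \ref{sharp}(i) for $a\in\{0,\infty\}$]
If $a=0$, then $n\chi\to0$ and the second term of $\kappa$ is $O(nt^2)$. So $\kappa\to1/c$. Proposition \ref{ident} and the Sherman-Morrison formula give
\[
G_n:=G_{n,t}\longrightarrow G_W-\frac{\nabla H\nabla H^\ts}{I+4/c}=V^{-1}.
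\]
If $a=\infty$, put $G_n=G_W+tG_F$, which also tends to $V^{-1}$. In both cases $G_n$ is uniformly bounded on $O$.

Let $m_n=\E_\theta[v\cdot T_n]$ and $\sigma_n=n\Var_\theta^t[v\cdot T_n]$. We may pass to a subsequence along which $\int_O\sigma_n$ tends to its lower limit, and assume that this limit is finite. By Theorem \ref{main}, $\nabla m_n$ is bounded in $L^2(O)$. Since $m_n\to v\cdot\theta$, it converges weakly to $v$. The same theorem gives $\sigma_n\ge2z\cdot\nabla m_n-z^\ts G_nz$ for $z=V(\theta)v$. Integrate over $O$ and pass to the limit.
\end{proof}

We next estimate $K_a$. Let $e_*$ be the component of $e$ orthogonal to the Fisher scores in $L^2(p_\theta)$. Define
\begin{equation}\label{lambda}
\gamma_\alpha(u)=\frac\alpha{\sqrt{2\pi}}\sum_{j\in\mathbb Z}\exp\Big(-\frac{\alpha^2(u+j)^2}2\Big),\qquad\lambda(\alpha)=\Big(\int_0^1\frac{du}{\gamma_\alpha(u)}\Big)^{-1}.
\end{equation}
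Thus $\gamma_\alpha$ is the density of $N(0,\alpha^{-2})$ modulo $1$. Its harmonic mean $\lambda$ arises here as it does in one-dimensional periodic homogenization. We have $\lambda(\alpha)\to1$ as $\alpha\to0$, and $\lambda(\alpha)\to0$ as $\alpha\to\infty$.

\begin{proposition}[Size of the critical constant]\label{size}
With $\alpha=a\|e_*\|$,
\[
\frac4J\,\lambda(\alpha)\ \le\ K_a\ \le\ \min\Big\{\frac4J,\ \frac{\cE(e_*)}{\|e_*\|^4}\,\lambda(\alpha)\Big\}.
\]
In particular $K_a>0$, $K_a\to4/J$ as $a\to0$, and $K_a\to0$ as $a\to\infty$.
\end{proposition}
\begin{proof}
For the upper bounds take $N=0$. Use either $\phi_0=4\rho/J$ and $g=0$, or $\phi_0=e_*/\|e_*\|^2$ and $1+g'=\lambda(\alpha)/\gamma_\alpha$.

For the lower bound, let $(\phi,g)$ be admissible. Since $\la\phi_j,e_*\ra=\delta_{0j}$, we can write $\xi(\phi)/a=(u,0,\dots,0)+\eta$, where $u\sim N(0,\alpha^{-2})$ is independent of $\eta$. Fix $\eta$. Then $h=h_u$ is periodic in $u$, and $\bar h=\int_0^1h_u\,du$ satisfies $\la\bar h,\ell\ra=0$ and $\la\bar h,e\ra=1$. So $\cE(\bar h,\rho)=1$, and two applications of the Cauchy-Schwarz inequality give
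\[
\frac4J\le\cE(\bar h)\le\frac1{\lambda(\alpha)}\int_0^1\cE(h_u)\gamma_\alpha(u)\,du .
\]
Take the expectation over $\eta$.
\end{proof}

Consequently, if $c>0$ and $a<\infty$, then $v^\ts Vv>v^\ts G_W^{-1}v$ whenever $v\cdot\beta\ne0$.

\subsection{Analytic examples}
The families below are log-concave, and (A2) follows by scaling. For Gaussians, (A1) and (A3) are checked by direct differentiation. For the logistic density $f$ one uses that each $f^{(j)}/f$ is bounded and that $f(x+y)\le\exp(C|y|)f(x)$.

\begin{example}[Gaussian distribution]
For $N(\mu,\sigma^2)$ with $\theta=(\mu,\sigma)$, we have $G_W=\Id$, $\beta=(0,1/(2\sigma))$ and $J=0$. For $c<\infty$,
\[
V=\begin{pmatrix}1&0\\0&1+c/(4\sigma^2)\end{pmatrix}.
\]
\end{example}

\begin{example}[Logistic scale family]
Let $p_\theta(x)=\theta^{-1}f(x/\theta)$, where $f$ is the logistic density with variance one. Then $G_W=1$, $H'=-1/\theta$ and $I=\pi^2/(9\theta^2)$. For $1/n\ll t\ll1/\sqrt n$,
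\[
V=\frac{\pi^2}{\pi^2-9}\approx11.35,
\]
while \eqref{WCR} gives the constant $1$.
\end{example}

\begin{example}[Curved Gaussian family]
For $N(\theta,\theta^2)$ with $\theta>0$, put $z=(x-\theta)/\theta$. Then
\[
\ell=\frac{z^2+z-1}\theta,\qquad e=\frac{z^2-1}{2\theta^2},\qquad e_*=\frac{z^2-2z-1}{6\theta^2}.
\]
We find $G_W=2$, $\beta=1/(4\theta)$, $J=1/(2\theta^2)$ and $\|e_*\|^2=1/(6\theta^4)$. Moreover $\cE(e_*)/\|e_*\|^4=8\theta^2=4/J$. So the bounds in Proposition \ref{size} coincide, and we obtain the last column of Table \ref{tab}.
\end{example}

\section{Discussions}
We have extended the Wasserstein-Cram\'er-Rao inequality to positive noise and nonsmooth statistics, and identified its sharp form for vanishing noise. Three cases are not settled here. Our assumptions exclude models with moving support or atoms, to which the infinitesimal theory can still apply. When $nt\to\infty$, Theorem \ref{sharp} requires $J>0$. Finally, Theorem \ref{main} holds for fixed $t>0$, but we do not claim that it is sharp there.

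\appendix
\section{Proofs in section \ref{sec4}}
\subsection{Proof of Theorem \ref{sharp}(i) for $0<a<\infty$}\label{appA}
We pass from Hoeffding decompositions to Wiener chaos, following an idea of Dynkin and Mandelbaum \cite{DM}. A \emph{kernel sequence} $f=(f_r)_{r\ge1}$ consists of symmetric functions $f_r\in H^1(p_\theta^{\otimes r})$, centered in each variable. For centered $w\in L^2(p_\theta)$, set
\[
\mathbf E(f)=\sum_{r\ge1}\frac{\cE(f_r)}{r!},\qquad\hat f(w)=\sum_{r\ge1}\frac{\la f_r,w^{\otimes r}\ra}{r!}.
\]
Applying (A2) in each variable gives $r\|f_r\|^2\le C_P\cE(f_r)$. So $\hat f$ is an entire function of $w$ when $\mathbf E(f)<\infty$.

\begin{lemma}[Limit problem]\label{limit}
Suppose that $\mathbf E(f)<\infty$ and that, for all centered $w$ and all $j$,
\begin{equation}\label{constraints}
\hat f(w+ae)=\hat f(w),\qquad\frac d{ds}\hat f(w+s\ell_j)\Big|_{s=0}=v_j .
\end{equation}
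Then $\mathbf E(f)\ge v^\ts G_W^{-1}v+K_a(v\cdot\beta)^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: removing the Wasserstein score.} Compare homogeneous terms in the second identity. We get $\la f_1,\ell\ra=v$, and for $r\ge2$ the kernel $f_r$ is orthogonal to $\ell$ in each variable. Subtract $v^\ts G_W^{-1}\Phi$ from $f_1$. The difference is orthogonal to $\ell$, hence $\cE$-orthogonal to $\Phi$, so $\mathbf E$ drops by exactly $v^\ts G_W^{-1}v$. The new $\hat f$ is invariant under shifts along $\ell$ and changes by $-a\,v\cdot\beta$ under the shift $ae$.

If $v\cdot\beta=0$ we are done. Otherwise divide by $-v\cdot\beta$. It remains to prove $\mathbf E(f)\ge K_a$ when all kernels are orthogonal to $\ell$ in each variable and
\begin{equation}\label{shift}
\hat f(w+ae_*)=\hat f(w)+a .
\end{equation}

\emph{Step 2: reduction to finite dimension.} Let $\mathsf M$ be the set of functions in $H^1$ orthogonal in $L^2$ to $1,\ell,e$. It is a Hilbert space for $\cE$. On it, $\la\cdot,\cdot\ra=\cE(\mathsf B\,\cdot,\cdot)$ for a bounded, positive, injective operator $\mathsf B$. Let $\mathsf M_i$, $i\in\mathbb Z$, be the spectral subspace of $\mathsf B$ for $(2^{-i-1},2^{-i}]$. These subspaces are mutually orthogonal for both inner products, and
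\[
2^i\|w\|^2\le\cE(w)\le2^{i+1}\|w\|^2\qquad(w\in\mathsf M_i).
\]
Choose an $L^2$-orthonormal basis of each $\mathsf M_i$, and list all these vectors as $\phi_1,\phi_2,\dots$. On $\mathsf M$, the $L^2$ projection onto the first $N$ of them at most doubles $\cE$. Their span is dense in $\mathsf M$, so these projections converge strongly to the identity in the norm $\cE^{1/2}$.

Put $\phi_0=e_*/\|e_*\|^2$, and let $\Pi_N$ be the $L^2$ projection onto $\mathrm{span}(\phi_0,\dots,\phi_N)$. Since $e_*\in H^1$, the $\Pi_N$ are uniformly bounded and converge strongly to the identity on $\R e_*\oplus\mathsf M$, in the same norm. Define $f^N_r=\Pi_N^{\otimes r}f_r$. By symmetry,
\[
\cE(f_r^N)=r\|\nabla_{x_1}f_r^N\|^2\le r\|\nabla_{x_1}(\Pi_N\otimes\Id)f_r\|^2 .
\]
The right side is at most $C\,\cE(f_r)$, with $C$ independent of $r$ and $N$, and tends to $\cE(f_r)$. Hence $\limsup_N\mathbf E(f^N)\le\mathbf E(f)$. Also $\widehat{f^N}(w)=\hat f(\Pi_Nw)$, so $f^N$ satisfies \eqref{shift}.

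\emph{Step 3: an admissible pair.} Let $\phi=(\phi_0,\dots,\phi_N)$ and $\xi=\xi(\phi)$. Let $\mathbf I_r$ be the multiple Wiener integrals, so that different orders are orthogonal and $\E\,\mathbf I_r(f_r)^2=r!\|f_r\|^2$. We use the following facts on Hermite expansions \cite[Sections 1.1--1.2]{Nu}. Since $\sum_rr\|f_r^N\|^2/r!<\infty$, the series $\sum_r\mathbf I_r(f_r^N)/r!$ defines a function $F(\xi)$ in the Gaussian Sobolev space, and
\[
\widehat{f^N}(w)=\E F(\xi+\la\phi,w\ra),\qquad\nabla F(\xi)\cdot\phi(x)=\sum_{r\ge1}\frac{\mathbf I_{r-1}(f_r^N(x,\cdot))}{(r-1)!}.
\]
The second formula gives $\E\,\cE(\nabla F(\xi)\cdot\phi)=\mathbf E(f^N)$. By the first formula and \eqref{shift}, the function $F(\cdot+(a,0,\dots,0))-F-a$ has identically zero convolution with a nondegenerate Gaussian. Uniqueness of Laplace transforms shows that it vanishes almost everywhere.

Thus $g(u)=F(au)/a-u_0$ is $1$-periodic in $u_0$, and its cost in \eqref{cell} is $\mathbf E(f^N)$. It lies in the Sobolev space of the cylinder $(\R/\mathbb Z)\times\R^N$ weighted by the law of $\xi/a$, which has a smooth positive density there. Smooth compactly supported functions are dense in that space, and the cost is continuous on it. So $\mathbf E(f^N)\ge K_a$. Let $N\to\infty$.
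\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(i) for $0<a<\infty$]
Replace $T_n$ by $v\cdot T_n$ and average it over permutations of the sample. Averaging preserves the mean $m_n$ and does not increase $\sigma_n=n\Var^t_\theta[T_n]$. As before, we may assume that $\int_O\sigma_n$ converges to a finite limit.

\emph{Step 1: compactness.} Put $\tilde F_n=\sqrt n(T_n-m_n)$ and $F_n=P_t\tilde F_n-\E_\theta P_t\tilde F_n$. By Proposition \ref{smooth} and (A2),
\begin{equation}\label{apriori}
\cE(F_n)\le\sigma_n,\qquad\|F_n\|^2\le C_P\sigma_n,\qquad\|F_n-\tilde F_n\|^2\le\|P_t\tilde F_n-\tilde F_n\|^2\le t\sigma_n .
\end{equation}
Write the Hoeffding decomposition under $p_\theta$ as
\[
F_n=\sum_{r=1}^nn^{-r/2}\sum_{i_1<\dots<i_r}f_{n,r}(\theta;x_{i_1},\dots,x_{i_r}).
\]
Distinct summands are $\cE$-orthogonal, as one sees by integrating over a variable that occurs in only one of them. Hence $\cE(F_n)=\sum_r\binom nrn^{-r}\cE(f_{n,r})$.

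Along a subsequence, each $f_{n,r}$ and its $x$-gradient converge weakly in $L^2(O\times\R^{kr},p_\theta^{\otimes r}\,dx\,d\theta)$. For almost every $\theta$ the limits form a kernel sequence $f=f(\theta)$. By lower semicontinuity,
\begin{equation}\label{lsc}
\int_O\mathbf E(f)\,d\theta\le\lim_n\int_O\sigma_n\,d\theta .
\end{equation}
By Lemma \ref{limit}, it suffices to verify \eqref{constraints} for almost every $\theta$.

Let $w,y$ be centered functions, measurable in $\theta$, with norms bounded on $O$. Define
\[
L_n(w)=\prod_i\big(1+w(x_i)/\sqrt n\big),\qquad L_n'(w;y)=\tfrac d{ds}L_n(w+sy)\big|_{s=0}.
\]
Their Hoeffding components of order $r$ have squared norms at most $\|w\|^{2r}/r!$ and $r^2\|y\|^2\|w\|^{2r-2}/r!$, respectively. We may therefore pass to the limit term by term in
\[
\la F_n,L_n(w)\ra=\sum_r\binom nrn^{-r}\la f_{n,r},w^{\otimes r}\ra
\]
and in its derivative. With \eqref{apriori}, this gives the weak limits in $L^2(O)$
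\begin{equation}\label{weak}
\la\tilde F_n,L_n(w)\ra\rightharpoonup\hat f(w),\qquad\la\tilde F_n,L_n'(w;y)\ra\rightharpoonup\tfrac d{ds}\hat f(w+sy)\big|_{s=0}.
\end{equation}
From now on take $w=\varphi-\E_\theta\varphi$ for a fixed $\varphi\in C_c^\infty$.

\emph{Step 2: the heat direction.} By symmetry of the heat kernel,
\[
\la P_t\tilde F_n,L_n(w)\ra=\la\tilde F_n,L_n(w_n)\ra,\qquad w_n=\sqrt n\,t\,e_t+\frac{P_t(p_\theta w)}{p_\theta}.
\]
The last quotient tends to $w$ pointwise. It is dominated by $\|w\|_\infty(1+te_t)$, which converges in $L^2(p_\theta)$. So (A3) gives $\|w_n-(w+ae)\|\to0$, boundedly on $O$. The formula $\la L_n(w),L_n(y)\ra=(1+\la w,y\ra/n)^n$ then gives $\|L_n(w_n)-L_n(w+ae)\|\to0$, boundedly on $O$. Together with \eqref{apriori}, this shows that
\[
\la\tilde F_n,L_n(w)\ra-\la\tilde F_n,L_n(w+ae)\ra\to0\quad\text{in }L^1(O).
\]
By \eqref{weak}, $\hat f(w+ae)=\hat f(w)$ for almost every $\theta$.

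\emph{Step 3: the model directions.} Let $q_\theta=p_\theta(1+w/\sqrt n)$. Then
\[
\int T_n\,q_\theta^{\otimes n}\,dx=m_n+n^{-1/2}\la\tilde F_n,L_n(w)\ra\longrightarrow v\cdot\theta\quad\text{in }L^1(O).
\]
The left side is a polynomial in $\E_\theta\varphi$ whose coefficients are means of statistics, so it can be differentiated under the integral. We have $\partial_{\theta_j}q_\theta=p_\theta y_n$, where
\[
y_n=\ell_j+n^{-1/2}\big(\ell_jw-\la\ell_j,w\ra\big).
\]
The derivative of the left side is therefore $\la\tilde F_n,L_n'(w;y_n)\ra$, and it tends to $v_j$ in distributions on $O$. Since $\|y_n-\ell_j\|=O(n^{-1/2})$ uniformly on $O$, \eqref{weak} gives the second identity in \eqref{constraints} for almost every $\theta$.

Finally, let $\varphi$ range over a countable set that is dense in $C_c^\infty$ for the supremum norm. For every $\theta$, the resulting $w$ are dense among centered functions in $L^2(p_\theta)$. By continuity, \eqref{constraints} holds for all $w$ outside a single null set of parameters.
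\end{proof}

\subsection{Proof of Theorem \ref{sharp}(ii)}\label{appB}
Write $\bar\varphi(X)=\frac1n\sum_i\varphi(X_i)$ and $\tau=\sqrt{t/n}$. Then $n\,\Cov_\theta^t[T]$ is the second moment matrix of $(T(Y)-T(X))/\tau$. We first construct estimators near one parameter.

\begin{proposition}[Local construction]\label{local}
Fix $\theta_0\in\Theta$ and $\delta>0$. There exist an open neighborhood $\cN$ of $\theta_0$, a vector $\varphi$ of $C_c^\infty$ functions, uniformly bounded and uniformly Lipschitz maps $S_n$, and a continuous matrix function $Q$ on $\cN$ with $Q(\theta_0)\preceq V(\theta_0)+\delta\,\Id$, such that $T_n=S_n(\bar\varphi)$ satisfies
\[
S_n(\E_\theta\varphi)=\theta,\qquad\|T_n(Y)-T_n(X)\|_{L^4}\le C\tau,\qquad n\,\Cov_\theta^t[T_n]\to Q(\theta)
\]
for $\theta\in\cN$. The middle bound holds for large $n$, uniformly on $\cN$.
\end{proposition}
\begin{proof}
For any vector $\varphi$ of test functions, let $M(\theta,s)=\E_\theta P_s\varphi$. For $s<0$, interpret $P_s\varphi$ as $\varphi+\frac s2\Delta\varphi+\frac{s^2}8\Delta^2\varphi$. By (A1), $M$ is $C^2$. At $s=0$ its derivatives are $\partial_\theta M=\la\varphi,\ell^\ts\ra$ and $\partial_sM=\la\varphi,e\ra$. Write
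\[
\bar\varphi(X)=M(\theta,0)+\zeta,\qquad\bar\varphi(Y)=M(\theta,t)+\zeta+\omega .
\]
Both $\zeta$ and $\omega$ are means of independent centered vectors, bounded by $C$ and by $C\sqrt t(1+|Z_i|)$, respectively. So $\sqrt n\,\zeta$ and $\omega/\tau$ are bounded in every $L^q$, $q<\infty$, uniformly in $n$ and $\theta$. Moreover $(\varphi(Y_1)-\varphi(X_1))/\sqrt t\to D\varphi(X_1)Z_1$ in $L^2$. The central limit theorem gives
\begin{equation}\label{clt}
(\sqrt n\,\zeta,\ \omega/\tau)\Rightarrow(\xi(\varphi),\ \Omega),\qquad\Omega\sim N\big(0,\cE(\varphi,\varphi^\ts)\big),
\end{equation}
with independent components. Below, $\beta,\rho,K,J,G_W,\Phi$ and all constraints on test functions are evaluated at $\theta_0$.

\emph{Case $c<\infty$.} The vector $\psi=G_W^{-1}\Phi-K\beta\rho$ satisfies $\la\psi,\ell^\ts\ra=\Id$. By Proposition \ref{ident},
\[
\cE(\psi,\psi^\ts)+c\la\psi,e\ra\la\psi,e\ra^\ts=G_W^{-1}+\Big(\frac{K^2J}4+c\Big(1-\frac{KJ}4\Big)^2\Big)\beta\beta^\ts=V(\theta_0).
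\]
Choose $\varphi\in C_c^\infty$ close to $\psi$ in $H^1$, with $\la\varphi,\ell^\ts\ra=\Id$. Let $S_n=\Gamma$ be a compactly supported $C^2$ map that inverts $M(\cdot,0)$ near $\theta_0$. Put $\varphi_\theta=D\Gamma(M(\theta,0))\varphi$, so that $\varphi_{\theta_0}=\varphi$. Since $t/\tau\to\sqrt c$, Taylor's formula gives
\[
T_n(Y)-T_n(X)=D\Gamma(M(\theta,0))\big(t\,\partial_sM(\theta,0)+\omega\big)+o(\tau)
\]
in $L^4$, uniformly near $\theta_0$. The claim follows with $Q(\theta)=\cE(\varphi_\theta,\varphi_\theta^\ts)+c\la\varphi_\theta,e\ra\la\varphi_\theta,e\ra^\ts$, computed at $\theta$.

\emph{Case $c=\infty$.} Choose an admissible pair $(\phi,g)$ with $\phi_j\in C_c^\infty$ and $g(0)=0$, as follows.
\begin{itemize}
\item If $a=0$, take $N=0$, $g=0$, and $\phi_0$ close to $4\rho/J$.
\item If $0<a<\infty$, take a pair that nearly attains \eqref{cell}.
\item If $a=\infty$, take $N=0$, any admissible $\phi_0$, and $g(u)=-\sin(2\pi u)/(2\pi)$.
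\end{itemize}
Read $\nabla g(\xi/a)$ as $0$ when $a=0$ and as $\nabla g(0)$ when $a=\infty$. In each case, the function $h$ of \eqref{cell} has $\E\,\cE(h)$ as close to $K$ as we wish.

Choose $\psi\in C_c^\infty$ close to $G_W^{-1}\Phi-\beta\phi_0$ in $H^1$, with $\la\psi,\ell^\ts\ra=\Id$ and $\la\psi,e\ra=0$. Let $\varphi=(\psi,\phi)$. The map
\[
(\theta,s,\eta)\mapsto M(\theta,s)+(0,0,\eta),\qquad\eta\in\R^N,
\]
has identity derivative at $(\theta_0,0,0)$. Let $\Gamma=(\Gamma_1,\Gamma_2)$, with values in $\R^d\times\R^{N+1}$, be a compactly supported $C^2$ map that inverts it near this point. Define
\begin{equation}\label{estimator}
S_n=\Gamma_1-t\,\beta\,g(\Gamma_2/t).
\end{equation}
These maps are uniformly bounded and uniformly Lipschitz. For $\theta$ near $\theta_0$ and small $s$ we have $\Gamma(M(\theta,s))=(\theta,s,0)$. In particular $S_n(M(\theta,0))=\theta$.

Since $\Gamma$ has bounded second derivatives,
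\[
\Gamma(\bar\varphi(Y))-\Gamma(\bar\varphi(X))=(0,t,0)+(\omega_1,\omega_2)+O\big(t|\zeta|+(t+|\zeta|+|\omega|)|\omega|\big),
\]
where $(\omega_1,\omega_2)=D\Gamma(M(\theta,0))\omega$. The error is $o(\tau)$ in every $L^q$, because $t/\sqrt n=\sqrt t\,\tau$. The term $(0,t,0)$ moves the argument of $g$ in \eqref{estimator} by exactly one period, so it has no effect. Expanding $g$ and using $\tau/t=(nt)^{-1/2}\to0$, we obtain
\[
T_n(Y)-T_n(X)=\omega_1-\beta\,\nabla g\big(\Gamma_2(\bar\varphi(X))/t\big)\cdot\omega_2+o(\tau)
\]
in $L^4$, uniformly near $\theta_0$. This proves the $L^4$ bound.

Put $(\psi_\theta,\phi_\theta)=D\Gamma(M(\theta,0))\varphi$. If $a>0$, then $\Gamma_2(\bar\varphi(X))/t\Rightarrow\xi(\phi_\theta)/a$ jointly with \eqref{clt}. The $L^4$ bound gives convergence of second moments, so
\[
n\,\Cov^t_\theta[T_n]\to Q(\theta)=\E\,\cE(b_\theta,b_\theta^\ts),\qquad b_\theta=\psi_\theta-\beta\,\nabla g\big(\xi(\phi_\theta)/a\big)\cdot\phi_\theta .
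\]
The function $Q$ is continuous. At $\theta_0$, the vector $b_{\theta_0}$ differs from $G_W^{-1}\Phi-\beta h$ by the small deterministic error in the choice of $\psi$. Since $\cE(\Phi,h)=\la\ell,h\ra=0$, the matrix $Q(\theta_0)$ is as close as we wish to $G_W^{-1}+\E\,\cE(h)\,\beta\beta^\ts$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
\emph{Step 1: a finite cover.} Fix an open $O\Subset\Theta$ and $\delta>0$, and let $\bar V=\sup_{\bar O}\|V\|_{\rm op}+2\delta$. By Lusin's theorem there is a compact $L\subset\bar O$ such that $V|_L$ is continuous and $\bar V\,|\bar O\setminus L|\le\delta$. Apply Proposition \ref{local} at each $\theta_0\in\bar O$. Shrink $\cN$ so that $Q\preceq\bar V\,\Id$ on $\cN$ and $Q\preceq V+2\delta\,\Id$ on $\cN\cap L$; if $\theta_0\notin L$, make $\cN\cap L$ empty. Select a finite cover $\cN_j$ of $\bar O$, with associated $\varphi^j$, $T_n^j$ and $Q_j$.

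\emph{Step 2: weights.} There is a vector $\varphi^*$ of test functions for which $\mu(\theta)=\E_\theta\varphi^*$ is injective on $\bar O$. Indeed, $\varphi^j$ separates the points of $\cN_j$. The pairs lying in no common $\cN_j$ form a compact set off the diagonal, and by (A1) finitely many further test functions separate them.

The compact sets $C_j=\mu(\bar O\setminus\cN_j)$ therefore have empty intersection. So $\max_j\mathrm{dist}(\cdot,C_j)\ge2\epsilon$ everywhere, for some $\epsilon>0$. Normalize the functions $\min\{1,(\mathrm{dist}(\cdot,C_j)-\epsilon)_+\}$ to get a Lipschitz partition of unity $\pi_j$. Define
\[
T_n=\sum_j\pi_j(\bar\varphi^*)\,T_n^j .
\]

\emph{Step 3: the covariance.} Let $\theta\in\bar O$. By Hoeffding's inequality, $\bar\varphi^*(X)$ and $\bar\varphi^*(Y)$ are both within $\epsilon$ of $\mu(\theta)$ outside an event whose probability is exponentially small in $n$, uniformly in $\theta$. That event contributes $o(1)$ to $n\,\Cov^t_\theta[T_n]$, because $|T_n(Y)-T_n(X)|\le C\sqrt t\,n^{-1}\sum_i|Z_i|$ always. Outside it, only indices with $\theta\in\cN_j$ have nonzero weight, and
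\begin{align*}
T_n(Y)-T_n(X)={}&\sum_j\pi_j(\bar\varphi^*(Y))\big(T_n^j(Y)-T_n^j(X)\big)\\
&+\sum_j\big(\pi_j(\bar\varphi^*(Y))-\pi_j(\bar\varphi^*(X))\big)\big(T_n^j(X)-\theta\big).
\end{align*}
For these indices $\|T_n^j(X)-\theta\|_{L^4}=O(n^{-1/2})$. Hence $\E_\theta|T_n-\theta|^2=O(1/n)$ uniformly on $\bar O$, and the second sum is $O((t+\tau)n^{-1/2})=o(\tau)$ in $L^2$. In the first sum, the weights tend to $\pi_j(\mu(\theta))$ in $L^4$. By convexity,
\[
n\,\Cov_\theta^t[T_n]\preceq\sum_j\pi_j(\mu(\theta))Q_j(\theta)+o(1)\,\Id,
\]
and the left side is uniformly bounded on $\bar O$ for large $n$.

Let $\nu_n(\theta)$ be the positive part of the largest eigenvalue of $n\,\Cov_\theta^t[T_n]-V(\theta)$. Step 1 and the reverse Fatou lemma give
\[
\limsup_n\int_O\nu_n\,d\theta\le2\delta|O|+\delta .
\]

\emph{Step 4: conclusion.} Exhaust $\Theta$ by sets $O$, with $\delta(1+|O|)\to0$, and switch between the resulting sequences slowly enough. This gives one sequence $T_n$ with $\E_\theta|T_n-\theta|^2\to0$ locally uniformly and $\nu_n\to0$ in $L^1_{\rm loc}$. For each $v$, the positive part of $v^\ts(n\,\Cov_\theta^t[T_n]-V)v$ thus tends to zero in $L^1_{\rm loc}$. By part (i), so does the negative part. Polarization completes the proof.
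\end{proof}

\end{document}
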